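# Sparse Components with Zero Correlations: Minimax Rates for Discriminant Analysis and Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical discriminant components are uncorrelated both within and between classes, and classical principal components are both orthogonal and uncorrelated. Sparse methods have been designed to keep these properties, and we determine what this costs. Suppose that each of $r$ population components involves at most $s$ of $p$ variables. The estimated components must have both properties exactly in a sample of size $n$, and may use $k$ variables each. If $k\ge rs$, the minimax proportion of signal variance lost has the unconstrained order $s\log p/n$. If $k$ is a fixed fraction below $rs$ and not too small, then under conditions on $n$ and $p$ its order is
$$\frac{s\log p}{n}+\frac{r^2s}{kn}+\min\Big\{\sqrt{\frac rn},\ \frac{r}{k\log p}\Big\}.$$
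Thus individual sparsity and the two constraints together reduce the minimax rate from $n^{-1}$ to $n^{-1/2}$, although either constraint alone is compatible with $n^{-1}$. The lower bounds for the two new terms apply simultaneously to all sparse solutions of the constraints. The upper bounds come from two algorithms that turn nearly uncorrelated sparse components into exactly uncorrelated sparse components.

**Some Key Words:** Matrix rigidity; Minimax rate; Sparse discriminant analysis; Sparse principal components; Zero within-class and between-class correlations.

**Short title:** Sparse Components with Zero Correlations

## 1 Introduction

Fisher's discriminant analysis and principal components analysis (PCA) each diagonalize two matrices at once. This allows the components to be interpreted one at a time and their contributions to be added. For high-dimensional data one also wants each component to involve few variables, and many methods have been developed for this purpose, including those of Jolliffe *et al.* (2003), Zou *et al.* (2006), Witten and Tibshirani (2011) and Clemmensen *et al.* (2011). They generally give up at least one of the two diagonalizations. Jolliffe (1995) pointed out the same conflict for rotated principal components.

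Several authors have tried to remove the conflict. Lu and Zhang (2012) compute sparse principal components that are orthogonal and nearly uncorrelated. Qi *et al.* (2014) use sparse regression by projection to obtain sparse discriminant components whose within-class and between-class sample correlations are exactly zero. Their consistency theorem concerns regression. Later, Luo and Qi (2015) developed asymptotic theory for a discriminant method with thresholded constraints. Optimal rates are known for sparse principal subspaces (Vu and Lei, 2013; Cai *et al.*, 2013) and sparse discriminant rules (Cai and Zhang, 2019), but those results do not require estimated components to be individually sparse and uncorrelated. To our knowledge, it has remained open whether sparsity, zero correlations and optimal accuracy can be had together.

In this paper, we show that in general they cannot, and we find the trade-off up to constants for both models, with a number of components that may grow. There is a sharp threshold at $k=rs$, where every component is allowed to use all the relevant variables. Below it, the small sample correlations among the true components must be cancelled at a cost. We identify three ways of cancelling them and prove that no other way improves the rate.

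Section 2 describes the models. Section 3 states the minimax results, and Section 4 gives the algorithms and the estimator. Section 5 is a brief discussion. All proofs are in the Supplementary Materials.

## 2 Sparse components with zero correlations

### 2.1 Two models

Both models have population matrices $(A,B)$ and sample matrices $(\hat A,\hat B)$. Fix $\kappa\ge2$. We assume that the eigenvalues of $A$ lie in $[1/\kappa,\kappa]$ and that
$$B=AV\Lambda V^TA,\qquad V^TAV=I_r,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r),\tag{2.1}$$
where $\kappa\ge\lambda_1\ge\dots\ge\lambda_r\ge1/\kappa$. Each column $v_i$ of the $p\times r$ matrix $V$ is $s$-sparse, that is, it has at most $s$ nonzero entries. The supports may overlap.

*Discriminant analysis.* There are $r+1$ normal classes with fixed positive sizes summing to $n$ and an unknown common covariance matrix $A$. The between-class covariance matrix is $B=\Gamma\Gamma^T$, where $\Gamma$ is $p\times r$. The sample within-class and between-class matrices have the usual representation
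$$\hat A=X^TX/n',\qquad \hat B=\hat\Gamma\hat\Gamma^T,\qquad \hat\Gamma=\Gamma+n^{-1/2}A^{1/2}G .$$
Here $n'=n-r-1$, the $n'$ rows of $X$ are independent $N(0,A)$ vectors, and $G$ is an independent standard normal matrix.

*Principal components.* The $n$ rows of $X$ are independent $N(0,I+B)$ vectors. With $\hat\Sigma=X^TX/n$, put $A=\hat A=I$ and $\hat B=\hat\Sigma-I$.

### 2.2 Constraints and loss

Define
$$\mathcal U_k=\{U\in\mathbb R^{p\times r}:\ \text{each column is }k\text{-sparse},\ \ U^T\hat AU=I,\ \ U^T\hat BU\text{ is diagonal}\}.$$
In discriminant analysis these are, up to scaling, the zero-correlation constraints of Qi *et al.* (2014). In PCA they say that the loadings are orthonormal and the scores are uncorrelated.

If $k\ge r$, the classical solution on any $r$ variables belongs to $\mathcal U_k$. Some such bound on $k$ is needed, since even one diagonalization imposes $r(r-1)/2$ equations on $r(k-1)$ free coefficients.

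The loss is the proportion of between-class variance, or of spike variance, that the components miss:
$$L(U)=1-\mathrm{tr}\{(U^TAU)^{-1}U^TBU\}/\mathrm{tr}\,\Lambda .$$
It depends only on the span of $U$, so rotating the components is not penalized. The constrained minimax risk is
$$R_k=\inf_{\hat U\in\mathcal U_k}\ \sup\ E\,L(\hat U),$$
where the supremum is over the parameters of either model.

## 3 The cost of zero correlations

### 3.1 Minimax rates

Fix $0<\delta<1$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\kappa$ and $\delta$.

**Condition 1.** *We have $s\ge2$ and $2\le r\le s\log p$. For a sufficiently large constant $C_0$,*
$$p\ge C_0,\qquad rk\le p^{1-\delta},\qquad n\ge C_0\,rk\log p .$$

**Theorem 3.1.** *The following statements hold in both models.*

*(a) If Condition 1 holds and $(1+\delta)(s+6r)\le k\le(1-\delta)rs$, then*
$$R_k\asymp\frac{s\log p}{n}+\frac{r^2s}{kn}+\min\Big\{\sqrt{\frac rn},\ \frac r{k\log p}\Big\}.\tag{3.1}$$

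*(b) If Condition 1 holds with $s$ in place of $k$, then $R_k\asymp s\log p/n$ for every $k\ge rs$. This is also the minimax order among all estimators of rank $r$.*

The first term of (3.1) is the cost of finding the variables. The other two are caused by the constraints. For fixed $p,s,r,k$, the risk in (a) has order $n^{-1/2}$. This happens even with three classes, and even if each component may use $0.99\,rs$ variables.

### 3.2 Lower bounds for all solutions of the constraints

The additional terms remain when the parameters are known. In the *block model*, $A=I$ and $v_i$ equals $s^{-1/2}$ on the $i$th of $r$ disjoint blocks of $s$ variables. Write $\Delta=\lambda_1-\lambda_r$.

**Theorem 3.2.** *Suppose that Condition 1 holds and $\max(r,s)\le k\le(1-\delta)rs$. There is a constant $c>0$ such that, in the block model, with probability at least $1/2$, every $U\in\mathcal U_k$ satisfies the following.*

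*(a) If $\Delta=0$, then $L(U)\ge c\min\{\sqrt{r/n},\ r/(k\log p)\}$.*

*(b) If $0<\Delta\le c$, then $L(U)\ge c\min\{n^{-1/2},\ r/(k\log p),\ r^2s/(kn\Delta^2)\}$.*

*(c) If $k\le c\,rs$, then $L(U)\ge c\,r^2s/(kn)$, whatever the eigenvalues.*

These bounds apply to the method of Qi *et al.* (2014) whenever it returns $r$ nonzero $k$-sparse components, however it is tuned.

### 3.3 One constraint, and separated eigenvalues

**Theorem 3.3.** *Assume the conditions of Theorem 3.1(a).*

*(a) Suppose that $U$ need only have rank $r$, have $k$-sparse columns, and diagonalize a specified one of $\hat A$, $\hat B$ and $\hat A+\hat B$. Then the minimax risk is at most of order $s\log p/n+r^2s/(kn)$.*

*(b) Keep both constraints, but restrict the parameters by $\lambda_i-\lambda_{i+1}\ge g>0$. Then $R_k\lesssim s\log p/n+r/(ng^2)$. If $r$ is fixed and $g$ is below a sufficiently small constant, then, with constants also depending on $r$,*
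$$R_k\asymp\frac{s\log p}{n}+\min\Big\{\frac1{\sqrt n},\ \frac1{k\log p},\ \frac1{ng^2}\Big\}.$$

Thus the slow rate does not require ties. It persists for gaps of order $n^{-1/4}$, far above the sampling error of the eigenvalues.

## 4 Construction of the components

### 4.1 Motivation

The true components have sample correlations of order $n^{-1/2}$. These can be cancelled in three ways.

1. A component can borrow a few variables from each of the other components. This produces the term $r^2s/(kn)$.
2. The components can share additional variables. Loadings of size $n^{-1/4}$ then cancel correlations of size $n^{-1/2}$, which produces $\sqrt{r/n}$.
3. A component can include variables chosen for their chance correlations with the other components. This produces $r/(k\log p)$.

Below, $\|\cdot\|$ denotes the Euclidean or operator norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a $p\times r$ matrix $Y$ and a diagonal matrix $D$, put
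$$\eta(Y,D)=\|Y^T\hat AY-I\|+\|Y^T\hat BY-D\|.$$

### 4.2 Sparse simultaneous diagonalization

We use a vertex argument of the kind familiar from Beck and Fiala (1981).

**Lemma 4.1.** *Let $w\in\mathbb R^p$, let $\Phi$ be a $q\times p$ matrix, and let $m\ge1$ be an integer. There is an $(m+q+1)$-sparse vector $w'$, with support inside that of $w$, such that $\Phi w'=\Phi w$ and $\|w'-w\|^2\le2\|w\|_1^2/m$.*

The next algorithm takes a matrix $\tilde V$ with $s$-sparse columns $\tilde v_i$, a diagonal matrix $\tilde\Lambda$, an integer $m$, and any set $J$ of $4r$ variables. The pairing in Step 1 is a special case of the imbedding theorem of Fan and Pall (1957).

**Algorithm 4.1.**

1. Among vectors supported on $J$ that satisfy $\tilde V^T\hat Ax=\tilde V^T\hat Bx=0$, choose $\hat A$-orthonormal, $\hat B$-orthogonal vectors $x_1,\dots,x_{2r}$. Order them so that $\theta_i=x_i^T\hat Bx_i$ is nonincreasing, and set $\theta=\theta_r$. For $i\le r$, choose an $\hat A$-unit vector $z_i\in\mathrm{span}(x_i,x_{r+i})$ with $z_i^T\hat Bz_i=\theta$. Put $Z=(z_1,\dots,z_r)$.
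2. Compute $R=\{\tilde V^T(\hat B-\theta\hat A)\tilde V\}^{-1/2}(\tilde\Lambda-\theta I)^{1/2}$ and $M=R^T\tilde V^T\hat A\tilde VR$.
3. Set $U=\tilde V+\tilde V(R-I)+Z(\|M\|I-M)^{1/2}$.
4. For $i=1,\dots,r$, apply Lemma 4.1 to the summand $w_i=\tilde V(R-I)e_i$ of column $i$. Take $\Phi w=(u_j^T\hat Aw,\,u_j^T\hat Bw)_{j\ne i}$, where the $u_j$ are the current columns.

**Theorem 4.1.** *Let $\hat A,\hat B$ be any symmetric matrices. On the variables in $J$ or in the support of $\tilde V$, assume that $\kappa^{-1}I\preceq\hat A\preceq\kappa I$, that $\hat B\succeq-\hat A$, and that $\hat B-(2\kappa)^{-1}\hat A$ has at most $r$ positive eigenvalues. Suppose that the diagonal entries of $\tilde\Lambda$ lie in $[1/\kappa,\kappa]$ and that $\eta=\eta(\tilde V,\tilde\Lambda)\le1/(4\kappa)$.*

*Then Algorithm 4.1 returns $(s+m+6r)$-sparse columns, both $U^T\hat AU$ and $U^T\hat BU$ are diagonal, and*
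$$\max_i\|u_i-\tilde v_i\|^2\lesssim\eta+rs\eta^2/m .$$

### 4.3 Use of chance correlations

**Algorithm 4.2.** Start with $U=\tilde V$. For $i=1,\dots,r$:

1. Among vectors $w$ supported outside the support of the current $U$, minimize $\max(\|w\|_\infty,\|w\|_1/m)$ subject to
$$u_j^T\hat A(\tilde v_i+w)=u_j^T\hat B(\tilde v_i+w)=0,\qquad j\ne i .$$
2. Sparsify $w$ by Lemma 4.1, preserving these equations, and replace $u_i$ by $\tilde v_i+w'$.

Both algorithms use only matrix decompositions and linear programs.

### 4.4 The estimator

Consider pairs $(Y,D)$ in which $Y$ has $s$-sparse columns and singular values in $[\kappa^{-1/2},\kappa^{1/2}]$, and $D$ is diagonal with entries in $[1/\kappa,\kappa]$. In PCA we also require $Y^TY=I$. Let $(\tilde V,\tilde\Lambda)$ minimize
$$\mathrm{tr}\{(YDY^T\hat A)^2\}-2\,\mathrm{tr}(YDY^T\hat B)+(s\log p)\,\eta(Y,D)^2\tag{4.1}$$
over this compact set. The penalty brings the violation of the constraints down to order $\sqrt{r/n}$, which can be much smaller than the estimation error.

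The estimator $\hat U$ in Theorem 3.1(a) is a point of $\mathcal U_k$ nearest to $\tilde V$ in Frobenius norm. The two algorithms supply points close enough to attain (3.1).

## 5 Discussion

We have determined the cost of requiring sparse components to diagonalize two sample matrices. With few components and well separated eigenvalues, the requirement does not change the minimax order. With close eigenvalues it changes the rate in $n$. With many components it has a further cost, whatever the eigenvalues. Both costs disappear if each component may use $rs$ variables, and the slow rate disappears if one constraint is dropped.

The results assume normal data and Condition 1. The initial estimator (4.1) requires a combinatorial search, and we do not claim a polynomial-time procedure for that step. Theorem 4.1 is deterministic, however, and can be applied to any initial estimator that meets its assumptions. The exact dependence on the individual eigenvalue gaps when $r$ grows remains open.

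## Supplementary Materials

### S.1 Preliminary bounds

Write $F_A=\hat A-A$, $F_B=\hat B-B$ and $\nu=\sqrt{r/n}$. Let $\mathcal K_d$ be the set of sums of a $d$-sparse vector and a vector in the span of $V$. Define
$$\rho_d=\max_{F\in\{F_A,F_B\}}\sup\{|x^TFy|:\ x,y\in\mathcal K_d,\ \|x\|=\|y\|=1\}.$$

**Lemma S.1.** *Assume Condition 1 and let $1\le t\le n$. Each of the following holds with probability at least $1-e^{-t}$.*

*(i) For fixed $d\le2rk$, $\rho_d\lesssim\sqrt{(d\log p+r+t)/n}$.*

*(ii) If $r^2\le n$ and $Y$ is a fixed $p\times r$ matrix with $\|Y\|\le1$, then $\|Y^TF_BY\|_F\lesssim\sqrt{(r^2+t)/n}$.*

*Proof.* Fix $H$ with $\|H\|_F\le1$. For a Wishart error $F$, $\mathrm{tr}(HF)$ is a centered average of Gaussian quadratic forms. For the between-class error, it is a centered normal variable of variance $O(1/n)$ plus $n^{-1}$ times a sum of $r$ Gaussian quadratic forms. In either case Bernstein's inequality gives, for $1\le t\lesssim n$,
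$$|\mathrm{tr}(HF)|\lesssim\sqrt{t/n}+r\|H\|_*/n$$
with probability at least $1-e^{-t}$.

For (i), take $H=xy^T$ and use $1/4$-nets of the unit spheres of the at most $p^d$ subspaces forming $\mathcal K_d$. Each has dimension at most $d+r$. For (ii), take $H=YH'Y^T$, with $H'$ in a $1/2$-net of the Frobenius unit sphere of $\mathbb R^{r\times r}$. ∎

Let $P_U$ be the orthogonal projector onto the span of $A^{1/2}U$. By (2.1), $L(U)=\sum_i\lambda_i\|(I-P_U)A^{1/2}v_i\|^2/\mathrm{tr}\,\Lambda$. Projectors of equal rank satisfy $\|P-P'\|_F^2=2\|(I-P)P'\|_F^2$. Hence, for $U$ of rank $r$,
$$L(U)\asymp\|P_U-P_V\|_F^2/r .\tag{S.1}$$

### S.2 Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* Restrict to the support of $w$ and change signs so that $w>0$. Put $\tau=\|w\|_1/m$. Keep the coordinates exceeding $\tau$ fixed, and let the others vary in $[0,\tau]$ subject to $\Phi w'=\Phi w$ and $\sum_jw'_j=\sum_jw_j$.

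A vertex of this nonempty polytope has at most $q+1$ coordinates in $(0,\tau)$. At most $m$ coordinates are $\tau$ or larger. Finally, $\|w'-w\|^2\le\tau\|w'-w\|_1\le2\|w\|_1^2/m$. ∎

*Proof of Theorem 4.1.* The space in Step 1 has dimension at least $2r$. The form $\hat B-(2\kappa)^{-1}\hat A$ is positive definite on the span of $\tilde V$, and each $x_i$ is orthogonal to that span for this form. Since the form has at most $r$ positive eigenvalues, $\theta_i\le1/(2\kappa)$. Also $\theta_i\ge-1$. The vectors $z_i$ exist because $\theta_i\ge\theta\ge\theta_{r+i}$. They satisfy
$$Z^T\hat AZ=I,\qquad Z^T\hat BZ=\theta I,\qquad \tilde V^T\hat AZ=\tilde V^T\hat BZ=0 .$$

The matrix $\tilde V^T(\hat B-\theta\hat A)\tilde V$ is within $\eta$ of $\tilde\Lambda-\theta I\succeq(2\kappa)^{-1}I$. The matrix square root is Lipschitz on matrices bounded below by $(4\kappa)^{-1}I$, so $\|R-I\|\lesssim\eta$ and $\|M-I\|\lesssim\eta$. After Step 3,
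$$U^T\hat AU=\|M\|I,\qquad U^T(\hat B-\theta\hat A)U=\tilde\Lambda-\theta I .$$
Both required matrices are therefore diagonal. Each replacement in Step 4 preserves all off-diagonal entries.

The last summand in Step 3 has columns of squared norm $O(\eta)$. Moreover, $\|w_i\|\lesssim\eta$ and
$$\|w_i\|_1\le\|(R-I)e_i\|_1\max_j\|\tilde v_j\|_1\lesssim\sqrt{rs}\,\eta .$$
Lemma 4.1 gives the error bound. Each column has at most $s+4r+m+2r-1$ nonzero entries. ∎

### S.3 Upper bounds

Let $\mathcal E=\{\rho_{2rk}\le c_1\}$ for a small constant $c_1$. By Lemma S.1 and integration of its tail bound,
$$P(\mathcal E^c)\le e^{-cn},\qquad E(\rho_0^2;\mathcal E)\lesssim r/n,\qquad E(\rho_s^2;\mathcal E)\lesssim s\log p/n .$$
Since $L\le1$, the event $\mathcal E^c$ is negligible. Write $\tilde V=V\tilde T+\tilde W$ with $V^TA\tilde W=0$, and put $\eta=\eta(\tilde V,\tilde\Lambda)$.

**Lemma S.2.** *On $\mathcal E$ we have $\eta\lesssim c_1$. Moreover,*
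$$E(\|\tilde W\|_F^2/r;\mathcal E)\lesssim s\log p/n,\qquad E(\eta^2;\mathcal E)\lesssim r/n .$$

*Proof.* Put $N=\tilde V\tilde\Lambda\tilde V^T-V\Lambda V^T$ and $\Xi=\hat B-\hat AV\Lambda V^T\hat A$. Comparing (4.1) at its minimizer and at $(V,\Lambda)$ gives
$$\mathrm{tr}\{(N\hat A)^2\}+(s\log p)\eta^2\le2\,\mathrm{tr}(N\Xi)+C(s\log p)\rho_0^2 .$$
The matrix $N$ involves at most $2rs$ variables, so on $\mathcal E$ the first term is at least $c\|N\|_F^2$. Expanding $\Xi$ in $F_A$ and $F_B$ shows that $|x^T\Xi y|\lesssim\rho_s\|x\|\|y\|$ for $x,y\in\mathcal K_s$. Now
$$N=V(\tilde T\tilde\Lambda\tilde T^T-\Lambda)V^T+\tilde W\tilde\Lambda\tilde V^T+V\tilde T\tilde\Lambda\tilde W^T .$$

The matrix in parentheses equals $V^TANAV$. Its contribution to $\mathrm{tr}(N\Xi)$ is therefore at most $C\sqrt r\rho_s\|N\|_F$. The columns of $\tilde W$, $\tilde V$ and $V\tilde T$ lie in $\mathcal K_s$. Summing over columns bounds the other two contributions by $C\sqrt r\rho_s\|\tilde W\|_F$.

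Finally, $(I-VV^TA)N=\tilde W\tilde\Lambda\tilde V^T$ implies $\|\tilde W\|_F\lesssim\|N\|_F$. It follows that
$$\|\tilde W\|_F^2+(s\log p)\eta^2\lesssim r\rho_s^2+(s\log p)\rho_0^2 .$$
All three claims follow, using $r\le s\log p$. ∎

The singular values of $\tilde V$ are bounded below. By (S.1) and the triangle inequality through $P_{\tilde V}$, every $U$ of rank $r$ satisfies
$$L(U)\lesssim(\|\tilde W\|_F^2+\|U-\tilde V\|_F^2)/r .\tag{S.2}$$

The next lemma is a uniform version of the quotient property of Gaussian matrices; compare Wojtaszczyk (2010).

**Lemma S.3.** *Let $t_0=c\sqrt{\log p/n}$ with $c$ small. On $\mathcal E$, outside an event of probability at most $1/p$, the following holds for every set $S$ of $rk$ variables, every $x$ supported on $S$, and every $y\in\mathbb R^r$. At least $k$ indices $j\notin S$ satisfy*
$$|(\hat Ax+\hat\Gamma y)_j|\ge t_0(\|x\|^2+\|y\|^2)^{1/2}$$
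*in discriminant analysis, or $|(\hat\Sigma x)_j|\ge t_0\|x\|$ in PCA.*

*Proof.* Consider discriminant analysis and fix $S$. Write each $N(0,A)$ vector in $X$ and $A^{1/2}G$ as a sum of independent $N(0,\kappa^{-1}I)$ and $N(0,A-\kappa^{-1}I)$ vectors. Condition on the second summands and on $X_S$. The vectors
$$\xi_j=(X_S^TX_j/n',\ \hat\Gamma^Te_j),\qquad j\notin S,$$
are then independent and normal. If $\hat A_{SS}\succeq(2\kappa)^{-1}I$, which is determined by the conditioning and holds on $\mathcal E$, their covariance matrices are at least $c'I/n$. For each unit vector $a$, it follows that $P(|a^T\xi_j|\ge t_0)\ge p^{-\delta/4}$. The expected number of such indices is at least $p^{1-\delta/4}/2$.

The sets $\{\xi:|a^T\xi|\ge t_0\}$ have Vapnik–Chervonenkis dimension $O(rk)$. Apply symmetrization, Sauer's lemma and the bounded differences inequality. With probability at least $1-p^{-rk-1}$, all the counts are within
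$$C\sqrt{p\,rk\log p}\le Cp^{1-\delta/2}\sqrt{\log p}$$
of their means. For $p\ge C_0$, they all exceed $p^{1-\delta}\ge k$. Take a union bound over $S$. For PCA, use the same argument with $\xi_j=X_S^TX_j/n$ and covariance $I+B\succeq I$. ∎

*Upper bound in Theorem 3.1(a).* Set $m=k-s-6r$, so that $m\asymp k$. We use the following observation. Suppose that on $\mathcal E$ there are $k$-sparse vectors diagonalizing both matrices, with $\max_i\|u_i-\tilde v_i\|\le b$. Then
$$L(\hat U)\lesssim\|\tilde W\|_F^2/r+b^2+\eta^2 .\tag{S.3}$$
Indeed, if $b$ is small, normalizing the vectors moves each by $O(b+\eta)$ and gives a point of $\mathcal U_k$, so (S.2) applies. Otherwise (S.3) follows from $L\le1$.

On $\mathcal E$, Theorem 4.1 applies with $2\kappa$ in place of $\kappa$. In particular, $\hat B-(4\kappa)^{-1}\hat A\preceq B$ on the relevant variables, and $B$ has rank $r$. Lemma S.2 and (S.3) give
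$$EL(\hat U)\lesssim s\log p/n+\sqrt{r/n}+r^2s/(kn).\tag{S.4}$$

Now run Algorithm 4.2 on the event of Lemma S.3. Put $b_0^2=n\eta^2/(m\log p)$. We claim that (S.3) holds with $b\lesssim b_0$, and may assume that $b_0$ is small. We show by induction that every correction has norm $O(b_0)$. The corrections have disjoint supports, so the induction hypothesis gives $\|U-\tilde V\|\lesssim b_0$. Thus $U^TU\succeq cI$ and $U^T\hat BU\succeq cI$, with $c$ independent of the step.

At step $i$, the columns $u_j$ with $j<i$ are already orthogonal to $\tilde v_i$ in both forms. The equations therefore read $\Phi w=h$ with $\|h\|\le\eta$. In discriminant analysis,
$$\Phi^T(z,z')=\hat Ax+\hat\Gamma y,\qquad x=U_{-i}z,\quad y=\hat\Gamma^TU_{-i}z',$$
where $U_{-i}$ omits column $i$. Here $\|x\|\gtrsim\|z\|$ and $\|y\|\gtrsim\|z'\|$. In PCA the equations for $\hat A=I$ hold automatically and can be omitted. The remaining adjoint equals $\hat\Sigma U_{-i}z'$ outside the current support.

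By Lemma S.3, the image under $\Phi$ of the permitted vectors with $\|w\|_\infty\le1$ and $\|w\|_1\le m$ has support function at least $cmt_0$ in every unit direction. This convex set therefore contains the ball of radius $cmt_0$. The linear program has value at most $\tau=\eta/(cmt_0)$, and Lemma 4.1 gives $\|w'\|^2\lesssim m\tau^2\lesssim b_0^2$. This completes the induction. The columns are $(s+m+2r)$-sparse, so
$$EL(\hat U)\lesssim s\log p/n+r/(k\log p)+1/p .$$
The last term is absorbed by the second. Together with (S.4), this proves the upper bound. ∎

*Upper bound in Theorem 3.1(b).* Define $\mathcal E$ with $s$ in place of $k$, and compute the classical solution within the span of $\tilde V$. Its columns are $rs$-sparse and its loss is $L(\tilde V)$. Apply Lemma S.2 and (S.2). ∎

### S.4 Proof of Theorem 3.2

We work in the block model. Put $F=\hat B-\lambda_r\hat A$, $F_0=V^TFV$ and $B_0=V^T\hat BV$. For a square matrix, $\mathrm{off}(\cdot)$ sets the diagonal to zero. With probability at least $0.9$,
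$$\rho_0\lesssim\nu,\qquad\rho_k\lesssim\sqrt{k\log p/n},\qquad\rho_{rk}\lesssim\sqrt{rk\log p/n}.\tag{S.5}$$
All three are small when $C_0$ is large.

For $U\in\mathcal U_k$, write $U=VT+W$ with $V^TW=0$, and put $\epsilon^2=\|W\|_F^2/r$. On (S.5) we have $I/2\preceq U^TU\preceq2I$. Thus $\|T\|,\|W\|\le\sqrt2$, and (S.1) gives $L(U)\gtrsim\epsilon^2$. It suffices to bound $\epsilon$ from below.

**Lemma S.4.** *For $0<\gamma\le\delta/4$, we can write $T=T_1+T_2$, where each column of $T_1$ has at most $\min\{(1-\delta/4)r,\ 2k/s+\gamma r\}$ nonzero entries and*
$$\|T_2\|_F^2\le2k\epsilon^2/(\delta\gamma s).$$

*Proof.* Consider a column $u=Vt+w$ with $k_j$ nonzero entries in block $j$. If $k_j=0$, then $t_j=0$. The Cauchy–Schwarz inequality gives
$$\|w\|^2\ge\sum_{k_j>0}t_j^2(s/k_j-1).$$
Call a block full if $k_j>(1-\delta/2)s$. There are at most $\min\{(1-\delta/2)r,2k/s\}$ full blocks. On the other nonempty blocks, $s/k_j-1\ge\delta s/(2k_j)$. The restriction $t'$ of $t$ to these blocks therefore satisfies
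$$\|t'\|_1^2\le\Big(\sum t_j'^2s/k_j\Big)\Big(\sum k_j/s\Big)\le\frac{2k}{\delta s}\|w\|^2 .$$
Put the entries for the full blocks, and the $\lfloor\gamma r\rfloor$ entries of $t'$ largest in absolute value, into $T_1$. The remainder has squared norm at most $\|t'\|_1^2/(\gamma r)$. Sum over the columns. ∎

The next lemma says that no vector with many zeros is nearly an eigenvector of $F_0$. It is a simple form of no-gaps delocalization (Rudelson and Vershynin, 2016). For a unit vector $q$, put $\psi(q)=\|(I-qq^T)F_0q\|$.

**Lemma S.5.** *There is a constant $a>0$ such that, on (S.5) and outside an event of probability $0.1$, every $\lfloor(1-\delta/4)r\rfloor$-sparse unit vector satisfies $\psi(q)\ge a\nu$.*

*Proof.* In both models, $F_0$ is a multiple of $Z^TZ$ plus an independent matrix. The multiple has absolute value of order $1/n$, and $Z=XV$ has independent normal rows with covariance at least $I$.

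Fix $q$, and condition on the independent matrix and on $Zq$. The projection of $Z^TZq$ onto $q^\perp$ is normal with covariance at least $\|Zq\|^2I_{r-1}$. On (S.5), $\|Zq\|^2\gtrsim n$. Bounding the normal density gives
$$P\{\psi(q)\le2a\nu\text{ and (S.5)}\}\le(Ca)^{r-1}.\tag{S.6}$$

On (S.5), $\|F_0-(\Lambda-\lambda_rI)\|\lesssim\nu$. If $\psi(q)\le\nu$, then $\|(\Lambda-tI)q\|\lesssim\nu$ for some real $t$, which must be within $O(\nu)$ of some $\lambda_j$. Consequently $|q|_j\le C$, where
$$|x|_j^2=\|x\|^2+\nu^{-2}\|(\Lambda-\lambda_jI)x\|^2 .$$
Subtracting $(\lambda_j-\lambda_r)I$ from $F_0$ does not change $\psi$. Hence $\psi$ is $C\nu$-Lipschitz in $|\cdot|_j$ on the unit vectors with $|q|_j\le C$.

Let $d=\lfloor(1-\delta/4)r\rfloor$. For a given support of size $d$, this set of vectors is a Lipschitz image, under $x\mapsto x/\|x\|$, of part of the unit sphere of the Euclidean norm $|\cdot|_j$. It has a deterministic $(a/C)$-net of size at most $C^ra^{1-d}$. Sum (S.6) over these nets, the supports and $j$. The failure probability is at most
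$$C^ra^{r-d}\le(Ca^{\delta/4})^r,$$
which is below $0.1$ for small $a$. ∎

*Proof of (a) and (b).* Suppose that $\epsilon^2$ is at most $\zeta^2$ times the stated minimum, where $\zeta$ is small. Then $\epsilon\rho_k\lesssim\zeta\nu$. Put $\omega=\Delta+\nu$, so that $\|F_0\|\lesssim\omega$ and $\omega$ is small. Apply Lemma S.4 with $\gamma=\delta/4$.

Let $Q$ be an orthogonal polar factor of $T$. The columns of $W$ belong to $\mathcal K_k$, and their span lies in $\mathcal K_{rk}$. Expanding $U^T\hat AU=I$ gives
$$\|Q-T\|_F\le\|T^TT-I\|_F\lesssim\sqrt r\,\nu+\|W\|\|W\|_F .$$
In case (a) the last term is $O(\sqrt r\zeta)$ and $\omega=\nu$. In case (b) it is at most $r\epsilon^2\le\zeta^2\sqrt r\,\nu$. In both cases, the assumed bound on $\epsilon$ and $k\le rs$ give $\omega\|T_2\|_F\lesssim\omega\epsilon\sqrt{k/s}\lesssim\zeta\sqrt r\,\nu$. Thus
$$\omega\|Q-T\|_F+\omega\|Q-T_1\|_F\lesssim(\zeta+\omega)\sqrt r\,\nu .\tag{S.7}$$

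Let $H=\mathrm{off}(Q^TF_0Q)$. Its $i$th column has norm $\psi(Qe_i)$. The function $\psi$ is $C\omega$-Lipschitz on the unit sphere, and $Qe_i$ is within $2\|(Q-T_1)e_i\|$ of a vector covered by Lemma S.5. By (S.7),
$$\|H\|_F\ge a\sqrt r\,\nu-C\omega\|Q-T_1\|_F\ge a\sqrt r\,\nu/2 .\tag{S.8}$$

On the other hand, $U^TFU$ is diagonal and $V^T(B-\lambda_rA)W=0$. Expanding it gives $H=\mathrm{off}(E_1+E_2)$, where $E_2=-W^TFW$ and
$$\|E_1\|_F\lesssim\omega\|Q-T\|_F+\sqrt r\,\epsilon\rho_k,\qquad\|E_2\|_*\lesssim r\epsilon^2 .$$
For small $\zeta$ and $\omega$, (S.7) and (S.8) imply $\|E_1\|_F\le\|H\|_F/2$.

In case (b), we obtain $\|H\|_F\lesssim r\epsilon^2\le\zeta^2\sqrt r\,\nu$, contradicting (S.8). In case (a), $\|H\|\le2\|F_0\|\lesssim\nu$. Taking the inner product with $H$ gives
$$\|H\|_F^2/2\le\|H\|\|E_2\|_*\lesssim\nu r\epsilon^2\le\zeta^2r\nu^2,$$
which again contradicts (S.8). ∎

Part (c) uses matrix rigidity, in the spirit of Valiant (1977). Counting sign patterns avoids the factor $\log n$ that a direct net argument would introduce. We use the following theorem of Warren (1968): if $M\ge\ell$, then $M$ real polynomials of degree at most $d$ in $\ell$ variables attain at most $(4edM/\ell)^\ell$ sign patterns in $\{-1,1\}^M$.

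**Lemma S.6.** *There are absolute constants $\gamma_0>0$ and $r_0$ with the following property. Let $r\ge r_0$, and let $H$ be a symmetric $r\times r$ matrix whose entries above the diagonal are independent centered normal variables with standard deviations at least $\sigma$. With probability at least $0.9$,*
$$\|\mathrm{off}(H+YY^T-Z)\|_F\ge\sigma r/7$$
*for all $r\times r$ matrices $Y$ with at most $\gamma_0r^2$ nonzero entries and all $Z$ of rank at most $\gamma_0r$.*

*Proof.* Fix the support of $Y$, and factor $Z$ into two matrices with $\lfloor\gamma_0r\rfloor$ columns. The $M=r(r-1)/2$ functions
$$f_{ij}=(Z-YY^T)_{ij}+z,\qquad i<j,$$
are quadratic polynomials in at most $3\gamma_0r^2+1$ variables, including the scalar $z$. By Warren's theorem and a count of supports, they attain at most $\exp\{C\gamma_0\log(1/\gamma_0)r^2\}$ sign patterns.

For a fixed pattern $(e_{ij})$, the events $\{e_{ij}H_{ij}\le-\sigma\}$ are independent and have probability at least $0.15$. By Hoeffding's inequality, at least $M/10$ of them occur, except with probability $e^{-M/200}$. For small $\gamma_0$ and large $r_0$, this holds for all the patterns with probability at least $0.9$. Then $\sum_{i<j}(H_{ij}-f_{ij})^2\ge\sigma^2M/10$ whenever no $f_{ij}$ vanishes. Let $z\to0$ through such values. ∎

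*Proof of (c).* We first record two facts that, on (S.5), fail with total probability at most $0.1$.

The first is the expansion
$$B_0^{-1}=\Lambda^{-1}-n^{-1/2}H+E_0,\qquad\|E_0\|\lesssim\nu^2,\tag{S.9}$$
where $H$ is as in Lemma S.6 with $\sigma\gtrsim1$. In discriminant analysis, $B_0=(\Lambda^{1/2}+n^{-1/2}G_0)(\Lambda^{1/2}+n^{-1/2}G_0)^T$ for a standard normal $r\times r$ matrix $G_0$. In PCA, Bartlett's decomposition gives
$$B_0+I=(I+\Lambda)^{1/2}(I+n^{-1/2}G_0)(I+n^{-1/2}G_0)^T(I+\Lambda)^{1/2}.$$
Here $G_0$ is lower triangular, with independent standard normal entries below the diagonal and entries $\chi_{n-i+1}-\sqrt n$ on it. In both cases $\|G_0\|\lesssim\sqrt r$ with probability at least $0.95$, and expanding the inverse gives (S.9).

The second fact is that
$$\|Y^TF_BY\|_F\lesssim\sqrt{rk\log p/n}\tag{S.10}$$
for all $Y=W'\Pi$ with $\|Y\|\le1$, where $\Pi$ is an $r\times r$ orthogonal projector, $\|W'\|_F\le\sqrt r$, and each column of $W'$ is $(I-VV^T)$ times a $k$-sparse vector. There are at most $p^{rk}$ choices of supports. For each choice, the pair $(W',\Pi)$ lies in a ball of radius $2\sqrt r$ and dimension at most $2rk$. The matrices $Y$ therefore have a Frobenius $1$-net of size at most $(Cr)^{2rk}$. Apply Lemma S.1(ii) on these nets with $t=Crk\log p$. Passing to a net point changes the left side of (S.10) by at most $2\rho_{rk}$.

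Now set $\gamma=\min(\gamma_0/3,\delta/4,1/r_0)$ and assume $k\le\gamma rs$. Since $k\ge s$, we have $r\ge r_0$. Suppose that $\epsilon^2\le\zeta^2r^2s/(kn)$ for a small $\zeta$. Condition 1 gives $\epsilon^2\le\zeta^2r/(k\log p)\le\zeta^2$.

The matrix $D=U^T\hat BU$ is diagonal, and $BW=0$, so
$$D=T^TB_0T+T^TV^TF_BW+W^TF_BVT+W^TF_BW .$$
The two cross terms have Frobenius norm $O(\sqrt r\,\epsilon\rho_k)=O(\zeta r/\sqrt n)$. Let $\Pi$ project onto the right singular vectors of $W$ whose squared singular values are at most $\epsilon^2/\gamma$. Its corank is at most $\gamma r$. By (S.10),
$$\|\Pi W^TF_BW\Pi\|_F\lesssim\epsilon^2\sqrt{rk\log p/n}\lesssim\zeta r/\sqrt n ,$$
and the rest of $W^TF_BW$ has rank at most $2\gamma r$.

All but at most $4r\epsilon^2\le\gamma r$ columns of $W$ have squared norm at most $1/4$. For those columns, $D_{ii}\ge1/(8\kappa)$. Let $D_+$ be diagonal with entries $\max\{D_{ii},1/(8\kappa)\}$, and put $K=B_0^{1/2}TD_+^{-1/2}$. We have shown that $K^TK-I$ is the sum of a matrix of rank at most $3\gamma r$ and a matrix of Frobenius norm $O(\zeta r/\sqrt n)$. The same holds for $KK^T-I$, which is orthogonally similar to it. Multiplying on both sides by $B_0^{-1/2}$ shows that it also holds for $TD_+^{-1}T^T-B_0^{-1}$.

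Lemma S.4 gives $\|T_2\|_F\lesssim\zeta r/\sqrt n\le\zeta$, so we may replace $T$ by $T_1$ in this last statement. The matrix $Y=n^{1/4}T_1D_+^{-1/2}$ has at most $3\gamma r^2$ nonzero entries. By (S.9), some $Z$ of rank at most $3\gamma r$ satisfies
$$\|\mathrm{off}(H+YY^T-Z)\|_F\lesssim(\zeta+\nu)r .$$
For small $\zeta$ and large $C_0$, this contradicts Lemma S.6.

None of the events used in this section depends on $U$, and their total failure probability is at most $0.4$. This proves Theorem 3.2. ∎

### S.5 Completion of the proofs of Theorems 3.1 and 3.3

*The unconstrained lower bound.* Fix $A=I$ and any admissible $\Lambda$. In discriminant analysis take $\Gamma=V\Lambda^{1/2}$. Assign to each component one fixed variable and $s-1$ groups of $M=\lfloor p/(rs)\rfloor$ variables, all disjoint. Let $v_i$ equal $\sqrt{1-b^2}$ on its fixed variable and $b/\sqrt{s-1}$ on one chosen variable in each group.

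A greedy packing gives at least $(M/4)^{r(s-1)/2}$ choices of $V$, any two of which differ in at least half of the groups. Two such choices satisfy
$$rb^2\le\|V-V'\|_F^2\le2rb^2,\qquad\|P_V-P_{V'}\|_F^2\ge\|V-V'\|_F^2 .$$
In both models, their Kullback–Leibler divergence is at most $Cn\|V-V'\|_F^2\lesssim nrb^2$. The logarithm of the number of choices is at least $crs\log p$. Take $b^2=c's\log p/n$ with $c'$ small. Fano's inequality and (S.1) give a risk of at least a constant times $s\log p/n$ for every estimator of rank $r$.

*Proof of Theorem 3.1.* The upper bounds were proved in Section S.3, and the preceding bound completes (b). For (a), Theorem 3.2(a) supplies the last term of (3.1). Theorem 3.2(c) supplies the middle term when $k\le c\,rs$. When $k>c\,rs$, that term is $O(r/n)$ and is absorbed by the first. ∎

*Proof of Theorem 3.3(a).* Let $\hat S$ be the specified matrix, and let $D$ be $I$, $\tilde\Lambda$ or $I+\tilde\Lambda$ accordingly. On $\mathcal E$, put $R=(\tilde V^T\hat S\tilde V)^{-1/2}D^{1/2}$. Then $\tilde VR$ diagonalizes $\hat S$ and $\|R-I\|\lesssim\eta$.

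Step 4 of Algorithm 4.1 makes the columns $k$-sparse and keeps $\hat S$ diagonalized. The squared column errors are $O(\eta^2+rs\eta^2/k)$. If this quantity is small, $U^T\hat SU$ has positive diagonal entries, so $U$ has rank $r$. Whenever the construction fails, use the classical solution on $r$ variables. The claim follows from $L\le1$, (S.2) and Lemma S.2. ∎

*Proof of Theorem 3.3(b).* Restrict $D$ in (4.1) by the same gap condition. Lemma S.2 and the bounds of Section S.3 are unchanged.

Suppose that $\mathcal E$ holds and $\eta\le cg$. The ordered generalized eigenvalues $\theta_i$ of $(\tilde V^T\hat B\tilde V,\tilde V^T\hat A\tilde V)$ satisfy $|\theta_i-\tilde\lambda_i|\lesssim\eta$. Their unit eigenvectors satisfy $\|(\tilde\Lambda-\theta_iI)x_i\|\lesssim\eta$. Since $|\tilde\lambda_j-\theta_i|\ge g|i-j|/2$, the Cauchy–Schwarz inequality gives $\|x_i-e_i\|_1\lesssim\eta/g$ after a choice of sign.

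The vectors $\tilde Vx_i$ diagonalize both matrices. Apply Step 4 of Algorithm 4.1 to $w_i=\tilde V(x_i-e_i)$. We have $\|w_i\|\lesssim\eta/g$, $\|w_i\|_1\lesssim\sqrt s\,\eta/g$ and $m\gtrsim s$, so (S.3) holds with $b\lesssim\eta/g$. If $\eta>cg$, that inequality is trivial. Lemma S.2 now gives $R_k\lesssim s\log p/n+r/(ng^2)$.

For fixed $r$ we have $k\asymp s$, and combining this bound with Section S.3 gives the stated upper bound. For the lower bound, take $\lambda_i=1+(r-i)g$ and use Theorem 3.2(b) together with the unconstrained lower bound. ∎
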